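\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\cC{{\mathcal C}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\hZ{\widehat{Z}}
\def\tE{\widetilde{E}}
\def\tY{\widetilde{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title[Instability of target propagation]
{Instability and non-convergence of exact target propagation in overparametrized networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Target propagation trains a deep network by sending desired outputs backwards through the inverses of its layers. Its known guarantees concern linear networks or one sample at a time. We show that they do not extend to nonlinear networks with several samples, even if the inverses are exact and the inputs are linearly independent. For every leaky ReLU slope, deep and wide networks at orthogonal initialization have a positive fraction of exponentially growing error modes, with high probability. For two layers of any width, we construct an open set of data and initial weights on which the $\cL^2$ cost stays bounded away from zero, although the training Jacobian has full rank at all times. On the positive side, we prove that zero loss is reached at any depth and from any invertible initialization, if the labels are propagated in full and the first layer learns fast enough.
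\end{abstract}

\maketitle

\section{Introduction}

Chen and Moore \cite{chemoo} fit linearly independent inputs by a deep network without using gradients. They pull the labels back through the inverses of the upper layers and solve one linear regression in the first layer. If every layer instead moves gradually towards its pulled-back labels, one obtains \emph{target propagation} \cite{lecun,bengio14,lee}, one of the principal alternatives to backpropagation. For a single sample, its targets are Gauss--Newton steps, and for linear networks it converges \cite{meul,bengio20}. To our knowledge, it has remained open whether it fits several samples in an overparametrized nonlinear network, even when started next to a solution. In experiments it scales poorly \cite{bart}, and much effort has gone into improving the approximate inverses that are used in practice.

The setting of \cite{chemoo} allows us to separate this question from all other difficulties. There, the inverses are exact, zero loss is attainable, the training Jacobian has full rank, and every equilibrium of the learning rule is a global minimizer. We prove that target propagation fails nevertheless. Each layer on its own reduces the error, but in a metric that depends on the layer and on the activation patterns of the samples. The sum of these contributions can amplify the error, and in deep random networks it does so with high probability. In two-layer networks, the same conflict can keep the cost away from zero forever. Convergence is recovered when the first layer dominates, so that the dynamics imitates the construction of \cite{chemoo}.

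\section{Target Propagation}

Let $X\in\R^{d\times N}$ and $Y\in\R^{M\times N}$ have the inputs $x_j$ and the labels $y_j$ as their columns. We fix the leaky ReLU $\sigma(z)=\max(z,\alpha z)$ with an arbitrary slope $0<\alpha<1$; it acts entrywise. The parameters are $\theta=(W_1,\dots,W_L)$, where $L\geq2$, $W_1\in\R^{M\times d}$, and $W_2,\dots,W_L\in\R^{M\times M}$ are invertible. The forward pass is
\[
H_0=X,\qquad Z_\ell=W_\ell H_{\ell-1},\qquad H_\ell=\sigma(Z_\ell).
\]
In the literature, targets are assigned either before the activation or after it. We treat both conventions at once by setting
\[
(\phi,\omega)=(\mathrm{id},0)\qquad\text{or}\qquad(\phi,\omega)=(\sigma,1),
\]
and regarding $\phi(Z_\ell)$ as the state of layer $\ell$. The output, the error and the cost are
\[
F(\theta)=\phi(Z_L),\qquad E=F(\theta)-Y,\qquad \cC=\frac1{2N}|E|^2,
\]
where $|\cdot|$ is the Frobenius norm.

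Given a target step $0<\beta\leq1$, the targets are defined from the top down by
\begin{equation}\label{eq:targets}
\phi(\hZ_L)=F(\theta)-\beta E,\qquad \hZ_{\ell-1}=\sigma^{-1}(W_\ell^{-1}\hZ_\ell),\qquad \ell=L,\dots,2.
\end{equation}
Layer $\ell$ descends its local cost $\frac1{2\beta}|\phi(\hZ_\ell)-\phi(W_\ell H_{\ell-1})|^2$ at a rate $\eta_\ell>0$, treating its input and its target as constants:
\begin{equation}\label{eq:flow}
\dot W_\ell=\frac{\eta_\ell}{\beta}\Big[\phi'(Z_\ell)\odot\big(\phi(\hZ_\ell)-\phi(Z_\ell)\big)\Big]H_{\ell-1}^T .
\end{equation}
Here $\odot$ is the entrywise product. The right hand side is a sum over the samples, so that \eqref{eq:flow} is also, up to a constant factor, the mean update for any minibatch size. The correction used in difference target propagation \cite{lee} vanishes for exact inverses, hence \eqref{eq:flow} describes that method as well. An \emph{orbit} is an absolutely continuous curve that satisfies \eqref{eq:flow} almost everywhere, where $\sigma'(0)$ may take any value in $[\alpha,1]$. We call $\theta$ \emph{regular} if no entry of any $Z_\ell$ is zero.

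\subsection{Linearly independent inputs}

The first two parts of the following statement are the arguments of \cite{chemoo}, written for our network.

\begin{proposition}\label{prop:indep}
Assume that $X$ has rank $N$. Then
\begin{enumerate}
\item zero loss can be achieved by changing $W_1$ alone;
\item the training Jacobian $\partial F/\partial\theta$ has full rank $MN$ at every regular point;
\item every equilibrium of \eqref{eq:flow} has zero loss.
\end{enumerate}
\begin{proof}
For (1), compute $\hZ_1$ with $\beta=1$ and set $W_1=\hZ_1(X^TX)^{-1}X^T$. For (2), the map $W_1\mapsto Z_1$ is linear and onto, and $Z_1\mapsto F$ is locally a linear isomorphism. For (3), $\dot W_1=0$ forces the bracket in \eqref{eq:flow} to vanish for $\ell=1$. Thus $\hZ_1=Z_1$, which gives $\hZ_L=Z_L$ and $E=0$.
\end{proof}
\end{proposition}

\subsection{Failure and convergence}

For linearly independent inputs, our results yield the following comparison.

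\begin{itemize}
\item \emph{Gradient flow} converges exponentially to zero loss near every regular zero loss minimizer, by Proposition \ref{prop:indep}(2).
\item \emph{Target propagation}
\begin{itemize}
\item[-] is repelled by the minimizers given by deep, wide, random orthogonal networks, if the inputs are nonnegatively correlated and the rates are comparable;
\item[-] can stay away from zero loss forever, whatever rates are fixed in advance;
\item[-] reaches zero loss if $\beta=1$ and the first rate is large enough for the given initial point.
\end{itemize}
\end{itemize}

All three theorems hold for both conventions and every $\alpha\in(0,1)$. The first two hold for every $\beta\in(0,1]$.

By \emph{orthogonal initialization} we mean the following. Let $M\geq d$, let $O_1,\dots,O_L$ be independent Haar distributed orthogonal $M\times M$ matrices, and let $g^2=2/(1+\alpha^2)$. Then $W_\ell=gO_\ell$ for $\ell\geq2$, and $W_1$ consists of the first $d$ columns of $gO_1$. The matrices inverted in \eqref{eq:targets} are thus perfectly conditioned. We will see in Lemma \ref{lem:error} that small errors obey an equation $\dot\xi=-T(\theta)\xi$, with the $MN\times MN$ matrix $T$ defined in \eqref{eq:T}.

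\begin{theorem}\label{thm:random}
Let $x_1,\dots,x_N\in\R^d$, $N\geq2$, be distinct unit vectors with $\langle x_i,x_j\rangle\geq0$, and let $\bar\eta\geq1$. There exists $L_0$ such that for every $L\geq L_0$ and all rates $\eta_\ell\in[1,\bar\eta]$, there is $\delta>0$ with the following property. With probability tending to one as $M\to\infty$, the orthogonal initialization $\theta_*$ satisfies:
\begin{enumerate}
\item At least $\delta MN$ eigenvalues of $T(\theta_*)$ have real part less than $-\delta$.
\item For the labels $Y=F(\theta_*)$, the zero loss minimizer $\theta_*$ is an unstable equilibrium of \eqref{eq:flow}.
\item There is $c=c(\theta_*)>0$ such that for almost every $V\in\R^{M\times N}$ and all sufficiently small $\epsilon>0$, the orbit starting at $\theta_*$ with labels $Y=F(\theta_*)+\epsilon V$ raises the cost from $\epsilon^2|V|^2/2N$ to at least $c$.
\end{enumerate}
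\begin{proof}
See Section \ref{sec:random}.
\end{proof}
\end{theorem}

This rules out the usual route to convergence in wide networks, which is to show that the error decays while the weights stay near their initial values. It does not say where the orbit goes afterwards. The next theorem shows that convergence itself can fail.

\begin{theorem}\label{thm:trap}
Let $L=2$, $M\geq1$ and $d\geq N=2M$, and fix any rates $\eta_1,\eta_2>0$. There is a nonempty open set of triples $(X,Y,\theta(0))$, with $X$ of rank $N$, for which the orbit exists for all $t\geq0$, consists of regular points, and satisfies
\[
\inf_{t\geq0}\cC(\theta(t))>0 .
\]
Along these orbits, $|W_1|\to\infty$ and $W_2\to0$ exponentially fast.
\begin{proof}
See Section \ref{sec:two}.
\end{proof}
\end{theorem}

\begin{theorem}\label{thm:conv}
Let $X$ have rank $N$ and let $\beta=1$. For all $L,M,Y$, all rates $\eta_2,\dots,\eta_L$ and every initial point, there exists $\eta_0$ such that the following holds for $\eta_1\geq\eta_0$. Every orbit from that point extends to all $t\geq0$ and converges to a zero loss minimizer, with
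\[
\cC(\theta(t))\leq C\exp\big(-\eta_1\alpha^2\lambda_{\min}(X^TX)\,t\big)
\]
for a constant $C$ independent of $\eta_1$ and $t$.
\begin{proof}
See Section \ref{sec:fast}.
\end{proof}
\end{theorem}

\begin{remark}
By Theorem \ref{thm:trap}, the threshold $\eta_0$ cannot in general be chosen independently of the initial point. Neither negative result comes from crossing a kink of $\sigma$, since the activation patterns are constant on the relevant parts of the orbits.
\end{remark}

\begin{remark}
We do not optimize $L_0$. Remark \ref{rem:shallow} gives an explicit condition under which two layers are already unstable. Whether the cost also fails to converge from orthogonal initialization is not decided here.
\end{remark}

\section{Notations}

\begin{definition}
Let $\theta$ be regular.
\begin{enumerate}
\item The $j$th columns of $Z_\ell,\hZ_\ell,H_\ell$ are $z_{\ell,j},\hat z_{\ell,j},h_{\ell,j}$.
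\item $G_\ell=H_{\ell-1}^TH_{\ell-1}$ is the Gram matrix of the inputs to layer $\ell$.
\item $D_{\ell,j}=\diag(\sigma'(z_{\ell,j}))$ is the activation pattern of sample $j$ in layer $\ell$. Its diagonal entries are $\alpha$ or $1$.
\item $J_{\ell,j}=W_LD_{L-1,j}\cdots W_{\ell+1}D_{\ell,j}$ is the derivative of $z_{L,j}$ with respect to $z_{\ell,j}$. In particular $J_{L,j}=I$.
\item $\xi_j=z_{L,j}-\phi^{-1}(y_j)$, and $\xi=(\xi_1,\dots,\xi_N)\in\R^{MN}$. Note that $\alpha|\xi|\leq|E|\leq|\xi|$.
\item The \emph{target propagation kernel} $T(\theta)$ is the matrix with $M\times M$ blocks
\begin{equation}\label{eq:T}
T_{ij}=\sum_{\ell=1}^L\eta_\ell\,G_\ell(i,j)\,J_{\ell,i}\,D_{\ell,j}^{2\omega}\,J_{\ell,j}^{-1},\qquad 1\leq i,j\leq N.
\end{equation}
\end{enumerate}
\end{definition}

We write $s_{\min}$ for the smallest singular value. A matrix or vector is called \emph{positive} if all of its entries are positive.

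\section{Dynamics on Several Samples}

The kernel \eqref{eq:T} takes the place of the neural tangent kernel \cite{ntk}. It contains inverses where the latter contains transposes. Each summand in \eqref{eq:T} is similar to a positive semidefinite matrix, but the similarity depends on $\ell$. In this section we study the consequences, starting with the cases in which no harm results.

\subsection{Other Work}

The results closest to ours are the following.

\begin{itemize}
\item Lee et al.\ \cite{lee} bound the angle between the target propagation update and the gradient for a single sample. Meulemans et al.\ \cite{meul} and Bengio \cite{bengio20} interpret the targets as Gauss--Newton steps; this interpretation is re-examined in \cite{cast}. Convergence for linear networks is proved in \cite{meul}, where it is also observed that in nonlinear networks the rule need not settle at a minimum of the cost. In our setting there are no equilibria of positive cost, and the failures have a different cause.

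\item Ahmad et al.\ \cite{gait} note that even for orthogonal weights, target propagation differs from backpropagation by factors involving $\sigma'$. They modify the targets to remove these factors. Theorem \ref{thm:random} shows that leaving them in destroys stability. Our results do not apply to their method, or to that of \cite{ernoult}, whose feedback is trained to reproduce transposed Jacobians.

\item From \cite{chemoo} we take the pull-back of the labels, and the use of linear independence to treat $Z_1$ as a free variable. That paper studies explicit minimizers and gradient descent, and does not consider \eqref{eq:flow}.

\item Free probability was applied to the Jacobians of deep networks in \cite{penn}. The use of orthogonal invariance to justify this, as in Lemma \ref{lem:free}, follows \cite{colhay}. The angle recursion \eqref{eq:angle} comes from \cite{chosaul}, and its asymptotics are known for ReLU \cite{hayou}. Lemma \ref{lem:word} is in the spirit of Kargin's bound for products of free variables \cite{kargin}.
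\end{itemize}

\subsection{Preliminaries}

\begin{lemma}\label{lem:error}
Let $\theta_*$ be regular. For $(\theta,Y)$ in a neighborhood of $(\theta_*,F(\theta_*))$, the flow \eqref{eq:flow} takes the form
\begin{equation}\label{eq:local}
\dot W_\ell=-\eta_\ell\sum_jD_{\ell,j}^{2\omega}J_{\ell,j}^{-1}\xi_j\,h_{\ell-1,j}^T,
\qquad\text{and}\qquad
\dot\xi=-T(\theta)\xi .
\end{equation}
\begin{proof}
At $(\theta_*,F(\theta_*))$ we have $\hZ_\ell=Z_\ell$ and $\phi^{-1}(Y)=Z_L$. By continuity, the entries of all these matrices keep their signs nearby. Then \eqref{eq:targets} gives $\hat z_{\ell,j}-z_{\ell,j}=-\beta J_{\ell,j}^{-1}\xi_j$, and the $j$th column of the bracket in \eqref{eq:flow} is $D_{\ell,j}^{2\omega}(\hat z_{\ell,j}-z_{\ell,j})$. This proves the first equation. The second follows from $\dot\xi_i=\sum_\ell J_{\ell,i}\dot W_\ell h_{\ell-1,i}$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:escape}
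If $\theta_*$ is regular and $T_*=T(\theta_*)$ has an eigenvalue with negative real part, then parts (2) and (3) of Theorem \ref{thm:random} hold at $\theta_*$.
\begin{proof}
Write \eqref{eq:local} as $\dot\theta=-A(\theta)\xi$, so that $T=(\partial_\theta\xi)A$. For $Y=F(\theta_*)$, the linearization at $\theta_*$ is $-A\,\partial_\theta\xi$. It has the same nonzero eigenvalues as $-T_*$, which proves (2).

For (3), choose $\gamma>0$ and a $T_*$-invariant splitting $\xi=\xi_++\xi_-$, with nontrivial first summand, such that the eigenvalues of $-T_*$ have real parts greater than $\gamma$ on the first summand and less than $\gamma$ on the second. In an adapted Euclidean norm, and for some $\gamma'>0$,
\[
\langle\xi_+,-T_*\xi_+\rangle\geq(\gamma+\gamma')\|\xi_+\|^2,\qquad
\langle\xi_-,-T_*\xi_-\rangle\leq(\gamma-\gamma')\|\xi_-\|^2 .
\]
Hence there is $\rho>0$ such that, as long as $|\theta-\theta_*|\leq\rho$ and $\epsilon$ is small, Lemma \ref{lem:error} applies, the cone $\|\xi_-\|\leq\|\xi_+\|$ is forward invariant, and $\frac{d}{dt}\|\xi_+\|\geq\gamma\|\xi_+\|$ in this cone.

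The vector $\xi(0)/\epsilon$ is an invertible linear function of $V$, so $\xi_+(0)\neq0$ for almost every $V$. Then $e^{-tT_*}\xi(0)$ lies in the interior of the cone at some time $t_0$ independent of $\epsilon$. On $[0,t_0]$ we have $|\theta-\theta_*|=O(\epsilon)$, so $\xi(t_0)$ also lies in the cone when $\epsilon$ is small. From then on $\xi_+$ grows exponentially, and so the orbit reaches $|\theta-\theta_*|=\rho$ at a finite time $t_1$. Since $|\dot\theta|\leq C\|\xi_+\|$ in the cone,
\[
\rho-O(\epsilon)\leq C\int_{t_0}^{t_1}\|\xi_+\|\,dt\leq\frac C\gamma\|\xi_+(t_1)\| .
\]
This bounds $\cC(\theta(t_1))$ from below, independently of $V$ and $\epsilon$.
\end{proof}
\end{lemma}

\subsection{Linear and Decorrelated Models}

\begin{proposition}\label{prop:linear}
Let $\omega=0$, let $X$ have rank $N$, and let $\theta$ be regular. All eigenvalues of $T(\theta)$ are positive in each of the following cases:
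\begin{itemize}
\item All samples have the same activation patterns.
\item $G_\ell$ is a multiple of the identity for all $\ell$ with at most one exception.
\end{itemize}
\begin{proof}
In the first case $T=\sum_\ell\eta_\ell G_\ell\otimes I$, and $G_1$ is positive definite. In the second case, let $m$ be the exception. Conjugation by $\diag(J_{m,1},\dots,J_{m,N})$ turns $T$ into $cI+\eta_mG_m\otimes I$ with $c>0$.
\end{proof}
\end{proposition}

The first case includes a single sample, as well as networks that act linearly on the data. Instability thus requires samples that have different patterns and are correlated in at least two layers. For $\omega=0$ it also suggests a remedy. If $H_{\ell-1}^T$ in \eqref{eq:flow} is replaced by the regression operator $G_\ell^{-1}H_{\ell-1}^T$, assuming it exists, then the proof of Lemma \ref{lem:error} gives $\dot\xi=-(\sum_\ell\eta_\ell)\xi$.

\subsection{Two-Layer Networks}
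\label{sec:two}

\begin{remark}\label{rem:shallow}
Let $L=N=2$, $\omega=0$ and $\eta_1=\eta_2=1$. After conjugation by $W_2$, the kernel splits into one $2\times2$ block for each hidden neuron. A neuron that is positive on $x_1$ and negative on $x_2$ contributes
\[
G_2+\begin{bmatrix}G_1(1,1)&\alpha^{-1}G_1(1,2)\\ \alpha\, G_1(1,2)&G_1(2,2)\end{bmatrix}.
\]
Take distinct unit inputs with $c_1=\langle x_1,x_2\rangle\geq0$, and use orthogonal initialization. As $M\to\infty$, such neurons make up a positive fraction of the layer, and $G_2$ converges to a matrix with unit diagonal and off-diagonal entry $c_2\geq c_1$; see Section \ref{sec:limit}. The determinant of the block tends to $4-(c_2+c_1/\alpha)(c_2+\alpha c_1)$. This is negative if $c_1>2\sqrt\alpha/(1+\alpha)$. For $\alpha=0.01$, an input correlation of $0.2$ is therefore enough for instability.
\end{remark}

We now construct orbits that never approach zero loss.

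\begin{proof}[Proof of Theorem \ref{thm:trap}]
Rescale time so that $\eta_1=1$, and write $\eta=\eta_2$ and $W=W_2$. All blocks below are $M\times M$.

\emph{Step 1: Reduction.} We look for orbits on which $Z_1,Z_2,\hZ_1,\hZ_2$ are positive in the first $M$ columns and negative in the last $M$. Put $D=\diag(I,\alpha I)$, $\Sigma=\diag(I,-I)$, and
\[
H=Z_1D^{1+\omega}\Sigma,\qquad \tY=Y\Sigma,\qquad \tE=E\Sigma=WH-\tY .
\]
Under this sign condition, $\hZ_2=Z_2-\beta ED^{-\omega}$ and $\hZ_1=Z_1-\beta W^{-1}ED^{-1-\omega}$. Thus $\dot W_1=-W^{-1}ED^{\omega-1}X^T$, and
\begin{equation}\label{eq:HW}
\dot H=-W^{-1}\tE B,\qquad \dot W=-\eta\,\tE H^T,\qquad B:=D^{\omega-1}\Sigma X^TX\Sigma D^{1+\omega}.
\end{equation}
Write $H=V[I,S]$ with $V$ invertible, and define
\[
\Gamma=WV,\qquad P=\Gamma^{-1}\tE,\qquad Q=(I+SS^T)^{1/2},\qquad
U=\tE[I,S]^TQ^{-1}=\Gamma Q-\tY[I,S]^TQ^{-1}.
\]
Where $\Gamma$ is invertible, $\Gamma$, $\tE$ and $P$ are smooth functions of $(S,U,\tY)$ that do not involve $V$. The sign condition says that the four matrices
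\begin{equation}\label{eq:signs}
V[I,S],\qquad \Gamma[I,S],\qquad V([I,S]-\beta P),\qquad \Gamma([I,S]-\beta P)
\end{equation}
are positive. Since $\dot H=-VPB$, we obtain
\begin{equation}\label{eq:VS}
\dot V=V\Omega,\quad \Omega:=-PB\begin{bmatrix}I\\0\end{bmatrix},
\qquad\qquad
\dot S=PB\begin{bmatrix}S\\-I\end{bmatrix}.
\end{equation}
Moreover, $\dot\Gamma=-\eta UQV^TV+\Gamma\Omega$. Hence
\begin{equation}\label{eq:U}
\dot U=-\eta\,U\,QV^TVQ+\Psi,
\end{equation}
where $\Psi$ is a smooth function of $(S,U,\tY,B)$ alone.

\emph{Step 2: A reference point.} Fix $2\alpha/(1+\alpha^2)<c<1$, and choose $X$ with
\[
\Sigma X^TX\Sigma=\begin{bmatrix}I&cI\\cI&I\end{bmatrix}.
\]
This matrix is positive definite, so $X$ exists and has rank $N$. Then
\[
B=\begin{bmatrix}I&b_1I\\b_2I&\alpha^{2\omega}I\end{bmatrix},\qquad b_1=c\alpha^{\omega+1}<b_2=c\alpha^{\omega-1}.
\]
By the choice of $c$, the polynomial $s^2-(b_1+b_2)s+\alpha^{2\omega}$ has two distinct positive roots. Let $s$ be the smaller one, so that $s<(b_1+b_2)/2<b_2$. The linear map
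\[
\mathcal A(\Delta)=(s-b_1)\Delta^T+(s-b_2)\Delta
\]
multiplies symmetric matrices by $2s-b_1-b_2<0$ and antisymmetric matrices by $b_1-b_2<0$. It is therefore negative definite.

Let $u=M^{-1/2}(1,\dots,1)^T$ and $R=\frac1{2s}I+r_1uu^T$, with $0<r_1<\frac1{2s}$ so small that
\begin{equation}\label{eq:neg}
\langle\Delta,R\,\mathcal A(\Delta)\rangle<0\qquad\text{for all }\Delta\neq0 .
\end{equation}
Since $u^T(I-sR)$ is a positive multiple of $u^T$, there is a closed circular cone $\cK$ of row vectors, with axis $u^T$ and nonempty interior, such that $v$ and $v(I-sR)$ are positive for all $v\in\cK\setminus\{0\}$. Choose an invertible $\Gamma_*$ with rows in the interior of $\cK$, and set
\[
\tY=\Gamma_*[I-sR,\;sI+R].
\]
At $(S,\Gamma)=(sI,\Gamma_*)$ we then have
\[
P=R[sI,-I],\qquad U=0,\qquad \tE\neq0,\qquad \Omega=(b_2-s)R .
\]

\emph{Step 3: A trapping region.} There are $\gamma>0$ and a compact neighborhood of the reference values of $(S,U,\tY,B)$ on which the following hold.
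\begin{enumerate}
\item[(a)] $\Gamma$ is invertible, $|\tE|$ is bounded away from zero, and $|\Psi|\leq C$.
\item[(b)] The matrices \eqref{eq:signs} are positive whenever the rows of $V$ lie in $\cK\setminus\{0\}$.
\item[(c)] $\Omega+\Omega^T\succeq2\gamma I$.
\item[(d)] The vector field $v\mapsto v\Omega$ points strictly into $\cK$ at the nonzero boundary points of $\cK$.
\end{enumerate}
Indeed, these conditions are open, because the unit vectors in $\cK$ form a compact set. At the reference point, (a) and (c) are clear, and (b) follows from $[I,sI]-\beta P=[I-\beta sR,\,sI+\beta R]$. For (d), the reference field shrinks the tangent of the angle between $v$ and $u^T$ at the rate $(b_2-s)r_1>0$. If $M=1$, then (d) is vacuous.

When $U=0$, the rows of $P$ are orthogonal to those of $[I,S]$. Thus $P=R(S)[S^T,-I]$ for a smooth function $R(S)$. For the reference data we have $R(sI)=R$, and \eqref{eq:VS} reads
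\[
\dot S=R(S)\big(S^TS-b_1S^T-b_2S+\alpha^{2\omega}I\big)=R\,\mathcal A(S-sI)+O(|S-sI|^2).
\]
By \eqref{eq:neg}, $\langle S-sI,\dot S\rangle<0$ on the sphere $|S-sI|=\rho$ if $\rho$ is small. By compactness, there is $\rho'>0$ such that this remains true for $|U|\leq\rho'$ and for data $(\tY,B)$ within $\rho'$ of the reference data. We take $\rho$ and $\rho'$ small enough for (a)--(d) to apply. Finally, choose $v_0>0$ with $\eta v_0^2\rho'>C$.

For such data, consider the region
\[
|S-sI|\leq\rho,\qquad |U|\leq\rho',\qquad s_{\min}(V)\geq v_0,\qquad\text{all rows of $V$ lie in }\cK .
\]
By (b), equations \eqref{eq:VS} and \eqref{eq:U} are valid in it. An orbit starting in its interior cannot leave it. We have just checked this for the first constraint. For the second, $Q\succeq I$ and \eqref{eq:U} give $\frac{d}{dt}|U|\leq-\eta v_0^2\rho'+C<0$ when $|U|=\rho'$. For the third, (c) gives $\frac d{dt}VV^T\succeq2\gamma VV^T$, so that
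\begin{equation}\label{eq:growth}
s_{\min}(V(t))\geq e^{\gamma t}s_{\min}(V(0)).
\end{equation}
The fourth constraint is preserved by (d).

\emph{Step 4: Conclusion.} In the region, $V$ grows at most exponentially. Hence $W^{-1}=V\Gamma^{-1}$ and $\dot W_1$ are bounded on bounded time intervals, as is $W=\Gamma V^{-1}$, and the orbit is global. It is regular by (b), and its cost is bounded away from zero by (a). By \eqref{eq:growth}, $W\to0$ and $|W_1X|\to\infty$ exponentially. The triples $(X,Y,\theta(0))$ that satisfy all of the above conditions strictly form an open set. It is nonempty, because any $Z_1$ is realized by $W_1=Z_1(X^TX)^{-1}X^T$.
\end{proof}

\subsection{A Fast First Layer}
\label{sec:fast}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
For $\beta=1$, the targets depend only on $Y$ and $\theta'=(W_2,\dots,W_L)$. They are Lipschitz functions of $\theta'$ on a closed ball of some radius $\rho$ around $\theta'(0)$ in which all matrices are invertible. Put
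\[
\Delta=Z_1-\hZ_1,\qquad \|\Delta\|_*=|\Delta G_1^{-1/2}|,\qquad \lambda=\lambda_{\min}(G_1).
\]
Consider the times up to which $\theta'$ stays in the ball and $\|\Delta\|_*\leq\|\Delta(0)\|_*+1$. There, all $H_\ell$ are bounded. Also, $Z_\ell$ and $\hZ_\ell$ are the images of $Z_1$ and $\hZ_1$ under one Lipschitz map. Therefore
\[
|E|+|\dot\theta'|+\Big\|\frac{d}{dt}\hZ_1\Big\|_*\leq C\|\Delta\|_* ,
\]
with $C$ independent of $\eta_1$. On the other hand,
\[
\dot Z_1=-\eta_1\big[\phi'(Z_1)\odot(\phi(Z_1)-\phi(\hZ_1))\big]G_1 ,
\]
and $\phi'(z)(\phi(z)-\phi(\hat z))(z-\hat z)\geq\alpha^2(z-\hat z)^2$ for all real $z,\hat z$. It follows that, almost everywhere,
\[
\frac12\frac d{dt}\|\Delta\|_*^2\leq-\eta_1\alpha^2|\Delta|^2+C\|\Delta\|_*^2\leq-(\eta_1\alpha^2\lambda-C)\|\Delta\|_*^2 .
\]
Let $\gamma=\eta_1\alpha^2\lambda/2$, and take $\eta_1$ so large that $\gamma\geq C$ and $C\|\Delta(0)\|_*<\gamma\rho$. Then $\|\Delta(t)\|_*\leq e^{-\gamma t}\|\Delta(0)\|_*$, and the path of $\theta'$ has length at most $C\|\Delta(0)\|_*/\gamma<\rho$. So neither restriction is ever violated. Since $|\dot W_1|\leq\eta_1|\Delta||X|$, the whole orbit has finite length. It therefore extends to all times and converges, and the bound on $|E|$ gives the stated rate.
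\end{proof}

\section{Proof of Theorem \ref{thm:random}}
\label{sec:random}

The orthogonal initialization is regular almost surely. By Lemma \ref{lem:escape}, it suffices to prove part (1). The matrix $T$ is not normal, and we do not determine its limiting spectrum. We use only the limits
\begin{equation}\label{eq:mk}
m_k=\lim_{M\to\infty}\frac1{MN}\tr T^k,\qquad k\geq1,
\end{equation}
and show that they cannot be the moments of a compactly supported probability measure on the right half-plane. All limits in $M$ are taken in probability, with $L$ fixed.

\subsection{A criterion for instability}

\begin{lemma}\label{lem:half}
Let $\nu$ be a probability measure with compact support in $\{\re\lambda\geq0\}\subset\C$, whose moments $m_k=\int\lambda^kd\nu$ are real. Suppose that $|m_k|\leq r^k$ for all $k\geq1$, and that $m_1\leq h$, where $0<h\leq r/8$. Then
\[
m_2\leq3\,r^{4/3}h^{2/3}.
\]
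\begin{proof}
Let
\[
\psi(\lambda)=\frac{\lambda}{1+\lambda+\lambda^2}=\frac{\lambda-\lambda^2}{1-\lambda^3}=\lambda-\lambda^2+\lambda^4-\lambda^5+\cdots=\sum_k\psi_k\lambda^k .
\]
Since $1/\psi=1+\lambda+1/\lambda$, we have $\re\psi\geq0$ on the closed right half-plane. The poles of $\psi$ have real part $-1/2$, so $t\mapsto\int\psi(t\lambda)\,d\nu$ is analytic in a neighborhood of $[0,\infty)$. Its Taylor series $\sum_k\psi_km_kt^k$ converges for $|t|<1/r$. By the identity theorem, the two agree on $[0,1/r)$, even if the support of $\nu$ extends beyond radius $r$. For $0<t\leq1/(2r)$, we conclude that
\[
0\leq ht-m_2t^2+2r^4t^4 .
\]
Now take $t=h^{1/3}r^{-4/3}$.
\end{proof}
\end{lemma}

\subsection{The limit of large width}
\label{sec:limit}

Conditionally on $H_{\ell-1}$, the matrix $Z_\ell/g$ is distributed as $\Xi(\Xi^T\Xi)^{-1/2}G_\ell^{1/2}$, where $\Xi$ is a standard Gaussian $M\times N$ matrix. By induction and the law of large numbers,
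\[
G_\ell(i,j)\longrightarrow c_\ell(i,j)=\cos\vartheta_\ell(i,j),\qquad c_\ell(i,i)=1,
\]
and the empirical law of the rows of $\sqrt M Z_\ell/g$ converges, with its second moments, to the centered Gaussian law with covariance $c_\ell$. Here $c_1(i,j)=\langle x_i,x_j\rangle$. Writing $\sigma(z)=\alpha z+(1-\alpha)\max(z,0)$ and using the arc-cosine formula \cite{chosaul}, we find
\begin{equation}\label{eq:angle}
\cos\vartheta_{\ell+1}=\cos\vartheta_\ell+\frac\mu\pi(\sin\vartheta_\ell-\vartheta_\ell\cos\vartheta_\ell),\qquad\mu=\frac{(1-\alpha)^2}{1+\alpha^2}.
\end{equation}
For $i\neq j$, the angles $\vartheta_\ell(i,j)\in(0,\pi/2]$ are nonzero because $\sigma$ is injective, and they decrease strictly to zero by \eqref{eq:angle}. Expansion gives $\vartheta_{\ell+1}^{-1}=\vartheta_\ell^{-1}+\mu/(3\pi)+O(\vartheta_\ell)$. Hence $\ell\vartheta_\ell\to3\pi/\mu$.

The diagonal matrices $D_{\ell,1},\dots,D_{\ell,N}$ converge in joint distribution to random variables $\mathsf d_{\ell,1},\dots,\mathsf d_{\ell,N}\in\{\alpha,1\}$. The pair $(\mathsf d_{\ell,i},\mathsf d_{\ell,j})$ takes each of the values $(1,\alpha)$ and $(\alpha,1)$ with probability $\vartheta_\ell(i,j)/2\pi$. Thus
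\[
\chi_\ell(i,j):=\E\,\frac{\mathsf d_{\ell,i}}{\mathsf d_{\ell,j}}=1+\frac{(1-\alpha)^2}{2\pi\alpha}\vartheta_\ell(i,j),
\]
and for $i\neq j$,
\begin{equation}\label{eq:a}
\chi_\ell(i,j)=1+\frac{a+o(1)}{\ell},\qquad a:=\frac{3(1+\alpha^2)}{2\alpha}>3 .
\end{equation}
Let $\bar\vartheta_\ell$ and $\bar\chi_\ell$ be the maxima over $i,j$, and put
\begin{equation}\label{eq:Lambda}
\Lambda_m=\prod_{\ell\leq m}\bar\chi_\ell=m^{a+o(1)},\qquad
\zeta_m=1+\sum_{\ell\leq m}\bar\vartheta_\ell=O(\log m)\qquad(m\to\infty).
\end{equation}

A \emph{letter} is a triple $p=(\ell;i,j)$ consisting of a layer and two samples. For $m\geq\ell$ we define
\begin{equation}\label{eq:letters}
P_\ell(p)=D_{\ell,i}D_{\ell,j}^{2\omega-1},\qquad
P_m(p)=D_{m,i}\,O_mP_{m-1}(p)O_m^T\,D_{m,j}^{-1}\quad(m>\ell).
\end{equation}
By \eqref{eq:T}, $T$ is similar to the matrix with blocks
\begin{equation}\label{eq:similar}
D_{L,i}T_{ij}D_{L,j}^{-1}=\sum_\ell\eta_\ell\,G_\ell(i,j)\,P_L(\ell;i,j).
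\end{equation}

We use the asymptotic freeness of Haar orthogonal matrices \cite{colsni} in the following form. Let $(A_s)$ and $(B_s)$ be finite families of real $M\times M$ matrices, with uniformly bounded operator norms and closed under transposition. Assume that the normalized traces of all products within each family converge. If $O$ is Haar orthogonal and independent of both families, then the normalized traces of all products of the $A_s$ and the $OB_sO^T$ converge in probability, and the two limiting families are free.

\begin{lemma}\label{lem:free}
For each $m\leq L$, the normalized traces of all products of the matrices $P_m(p)$ and their transposes converge to constants. For $m\geq2$, the families $\{D_{m,j}^{\pm1}\}$ and $\{O_mP_{m-1}(p)O_m^T\}$ are asymptotically free.
\begin{proof}
The patterns depend on the weights, and we first remove this dependence. Generate the forward pass with independent Haar matrices $O'_\ell$, and let $O''_\ell$ be further independent Haar matrices. For $\ell\geq2$, the matrices $O''_\ell H_{\ell-1}$ and $O'_\ell H_{\ell-1}$ have the same Gram matrix. Hence a product $R_\ell$ of at most $N$ reflections, chosen as a measurable function of these two matrices, maps the first to the second. Put $O_1=O_1'$ and $O_\ell=R_\ell O''_\ell$.

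Given the preceding layers, $O_\ell H_{\ell-1}=O'_\ell H_{\ell-1}$ has the correct law. Given this product as well, the law of $O_\ell$ is invariant under right multiplication by the stabilizer of $H_{\ell-1}$. Thus the $O_\ell$ are independent and Haar distributed, and they produce the same forward pass.

Since $O_\ell-O''_\ell$ has rank at most $N$ and all factors are bounded, replacing $O_\ell$ by $O''_\ell$ in \eqref{eq:letters} changes any fixed normalized trace by $O(1/M)$. The $O''_\ell$ are independent of all patterns. Both claims now follow from the quoted theorem, by induction on $m$.
\end{proof}
\end{lemma}

A \emph{word of level $m$} is a nonempty cyclic sequence $w=(p_1,\dots,p_n)$ of letters $p_t=(\ell_t;i_t,j_t)$ with $\ell_t\leq m$. We write
\[
\tau_m(w)=\lim_{M\to\infty}\frac1M\tr\big(P_m(p_1)\cdots P_m(p_n)\big),\qquad
b(w)=\#\{t: j_t\neq i_{t+1}\},
\]
with indices modulo $n$, and call $b(w)$ the number of \emph{breaks}. By \eqref{eq:similar}, the limits \eqref{eq:mk} exist, and
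\begin{equation}\label{eq:sum}
m_k=\frac1N\sum_w\tau_L(w)\prod_{t=1}^k\eta_{\ell_t}c_{\ell_t}(i_t,j_t).
\end{equation}
The sum runs over the $(NL)^k$ sequences of $k$ letters that have no breaks.

\begin{lemma}\label{lem:low}
We have $m_1\leq\bar\eta L$, and $m_2\geq L^{1+a-o(1)}$ as $L\to\infty$, uniformly in the rates.
\begin{proof}
The matrix $P_L(\ell;i,i)$ is similar to $D_{\ell,i}^{2\omega}$, whose entries are at most $1$. This gives the first bound.

Next, let $w=((\ell;i,j),(m;j,i))$ with $\ell\leq m$. The factors from layers above $m$ cancel in the trace. If $\ell=m$, then $\tau_L(w)=\E(\mathsf d_{\ell,i}\mathsf d_{\ell,j})^{2\omega}>0$. If $\ell<m$, what remains is the trace of $D_{m,i}^{2\omega}O_mP_{m-1}(\ell;i,j)O_m^T$. The trace of a product of two free elements factorizes, so repeated use of Lemma \ref{lem:free} gives
\[
\tau_L(w)=\E\big[\mathsf d_{m,i}^{2\omega}\big]\;\E\big[\mathsf d_{\ell,i}\mathsf d_{\ell,j}^{2\omega-1}\big]\prod_{\ell<k<m}\chi_k(i,j)\;\geq\;\alpha^4\prod_{\ell<k<m}\chi_k(i,j).
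\]
Since all $c_\ell(i,j)\geq0$, every term of \eqref{eq:sum} with $k=2$ is nonnegative. Keep only those with $(i,j)=(1,2)$, $\ell=2$ and $L/2\leq m\leq L$. For these, $c_m(1,2)\geq c_2(1,2)>0$, and the product is $L^{a+o(1)}$ by \eqref{eq:a}.
\end{proof}
\end{lemma}

\subsection{The higher moments}

To apply Lemma \ref{lem:half}, we need a value of $r$ that is close to $L\Lambda_L^{1/2}$. Multiplying the operator norms of the factors in \eqref{eq:letters} gives a bound exponential in $L$, so we estimate the traces directly.

Let $NC(n)$ be the set of non-crossing partitions of $n$ points on a circle. Place $n$ further points between them. The convex hulls of the blocks of $\pi\in NC(n)$ cut the disc into regions, and the \emph{Kreweras complement} $K(\pi)$ groups the new points by region. We use three facts from \cite[Lectures 11, 13, 14 and 18]{nicspe}.

\begin{enumerate}
\item[(F1)] If $\{a_t\}$ and $\{b_t\}$ are free with respect to a trace $\tau$, then
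\[
\tau(a_1b_1\cdots a_nb_n)=\sum_{\pi\in NC(n)}\;\prod_{B\in\pi}\kappa_{|B|}(a_t:t\in B)\prod_{V\in K(\pi)}\tau\Big(\prod_{t\in V}b_t\Big),
\]
where $\kappa_s$ denotes the free cumulant of order $s$.
\item[(F2)] $\kappa_s$ is multilinear, $\kappa_1=\tau$, and for $s\geq2$ it vanishes if one argument is $1$. It is a sum, over the at most $4^s$ partitions in $NC(s)$, of the corresponding products of moments, with coefficients of modulus at most $4^s$.
\item[(F3)] Let $f=\sum_{n\geq1}f_nz^n$ and $\tilde f=\sum_{n\geq1}\tilde f_nz^n$ be formal series with $f_1=\tilde f_1=1$. Let $f\star\tilde f$ have the coefficients $\sum_{\pi\in NC(n)}\prod_{B\in\pi}f_{|B|}\prod_{V\in K(\pi)}\tilde f_{|V|}$. Then the map $f\mapsto f^{\langle-1\rangle}(z)/z$, where $f^{\langle-1\rangle}$ is the inverse under composition, turns $\star$ into multiplication.
\end{enumerate}

Put $C_0=(16/\alpha)^2$. For $x>0$, let
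\[
u_x(z)=\exp\Big(\frac{xC_0z}{1-C_0z}\Big),
\]
and let $f_x=\sum_{n\geq1}\Phi_x(n)z^n$ be the formal solution of $f_x=z\,u_x(f_x)$. The numbers $\Phi_x(n)$ will serve as majorants.

\begin{lemma}\label{lem:major}
We have $\Phi_x(1)=1$, and:
\begin{enumerate}
\item $\Phi_x(n)\geq xC_0^{n-1}$ for $n\geq2$, and $\Phi_x(n)\leq(eC_0(1+x))^n$ for all $n$.
\item $f_x\star f_y=f_{x+y}$.
\item If $x\geq1$, then $\Phi_x(n_1)\Phi_x(n_2)\leq\Phi_x(n_1+n_2)$. In particular, $\Phi_x$ is nondecreasing.
\end{enumerate}
\begin{proof}
By Lagrange inversion, $n\Phi_x(n)$ is the coefficient of $z^{n-1}$ in $u_x^n=u_{nx}$. All coefficients are nonnegative. The linear term of the exponential gives the lower bound in (1), and evaluation at $z=1/(C_0(1+x))$ gives the upper bound. Part (2) follows from (F3), since $f_x^{\langle-1\rangle}(z)/z=1/u_x(z)$.

For (3), the equation for $f_x$ shows that $\Phi_x(n)$ is the total weight of rooted plane trees with $n$ vertices, where a vertex with $k$ children is weighted by the $k$th coefficient of $u_x$. Given trees of sizes $n_1$ and $n_2$, make the root of the second the only child of the leftmost leaf of the first. This operation is injective for fixed $n_1,n_2$, and it multiplies the weight by $xC_0\geq1$.
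\end{proof}
\end{lemma}

\begin{lemma}\label{lem:word}
Let $C_1=64/\alpha^2$. Every word $w$ of level $m$ with $n$ letters and $b$ breaks satisfies
\[
|\tau_m(w)|\leq C_1^{\,n}\,\Lambda_m^{(n+b)/2}\,\Phi_{\zeta_m}(n).
\]
\begin{proof}
We use induction on $m$. Say that a letter \emph{survives} if its layer is less than $m$, and let $n'$ be the number of surviving letters. If $n'=0$, then all factors are diagonal with entries at most $1/\alpha$, and the bound holds. This includes the case $m=1$.

Let $n'\geq1$. By \eqref{eq:letters}, the product can be arranged cyclically as $a_1b_1\cdots a_{n'}b_{n'}$. Here the $b_t$ are the matrices $O_mP_{m-1}(p)O_m^T$ of the surviving letters, and the $a_t$ are the diagonal matrices in the gaps between them. There are three kinds of gaps.
\begin{itemize}
\item A \emph{trivial} gap contains no letter and no break. Then $a_t=I$.
\item A \emph{simple} gap contains no letter, but has a break. Then $a_t=D_{m,j}^{-1}D_{m,i}$ for some $i\neq j$.
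\item A \emph{loaded} gap contains $q\geq1$ letters of layer $m$. Then $a_t$ is a product of $q+1$ ratios of patterns and $q$ factors $D_{m,j}^{2\omega}$. Its entries lie in $(0,\alpha^{-2q}]$.
\end{itemize}
We normalize the loaded $a_t$ to have entries in $(0,1]$, at the price of a total factor $\alpha^{-2(n-n')}$. Let $b'$ be the number of nontrivial gaps. Since $b'\leq b+n-n'$ and $b'\leq n'$,
\begin{equation}\label{eq:count}
b'\leq\frac{n'+b'}2\leq\frac{n+b}2 .
\end{equation}

We pass to the limit by Lemma \ref{lem:free}, apply (F1), and bound the cumulants using (F2). A singleton contributes at most $\bar\chi_m$ if it is simple, and at most $1$ otherwise. For a block of size $s\geq2$ there are three cases.
\begin{itemize}
\item If it contains a trivial gap, its cumulant vanishes. We discard such $\pi$.
\item If it contains a simple gap $a_t$, we may replace $a_t$ by $a_t-1$. The limits of the gaps are commuting random variables bounded by $1/\alpha$, and $\E|a_t-1|\leq\bar\vartheta_m/\alpha$. Hence the cumulant has modulus at most
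\[
\bar\vartheta_m(16/\alpha)^s\leq\bar\vartheta_mC_0^{s-1}\leq\Phi_{\bar\vartheta_m}(s).
\]
\item If all of its gaps are loaded, the cumulant has modulus at most $16^s$.
\end{itemize}

Each $V\in K(\pi)$ determines a word $w_V$ of level $m-1$. A trivial gap is a singleton of $\pi$, so the letters on its two sides are consecutive in the same word $w_V$, with no break between them. Therefore $\sum_Vb(w_V)\leq b'$. By the induction hypothesis and \eqref{eq:count}, the singletons and the words $w_V$ together contribute at most
\[
\bar\chi_m^{\,b'}\,C_1^{\,n'}\Lambda_{m-1}^{(n'+b')/2}\prod_{V\in K(\pi)}\Phi_{\zeta_{m-1}}(|V|)
\;\leq\;C_1^{\,n'}\Lambda_m^{(n+b)/2}\prod_{V\in K(\pi)}\Phi_{\zeta_{m-1}}(|V|).
\]

It remains to sum over $\pi$. First fix the collection $\pi_0$ of blocks of size at least two that consist of loaded gaps only. There are at most $n-n'$ loaded gaps. So there are at most $4^{n-n'}$ choices of $\pi_0$, and its cumulants contribute at most $16^{n-n'}$.

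Cutting the disc along $\pi_0$ splits the surviving letters into cycles, of lengths $n_1,\dots,n_e$ with sum $n'$. Every other block of $\pi$ lies in one of the resulting regions. Thus $\pi$ induces a non-crossing partition of the gaps of each cycle, in which the gaps created by the cuts are singletons. These partitions and $\pi_0$ determine $\pi$, and $K(\pi)$ is the union of their Kreweras complements. By parts (2) and (3) of Lemma \ref{lem:major}, the sum over them is at most
\[
\prod_{k=1}^e\;\sum_{\pi'\in NC(n_k)}\prod_{B\in\pi'}\Phi_{\bar\vartheta_m}(|B|)\prod_{V\in K(\pi')}\Phi_{\zeta_{m-1}}(|V|)
=\prod_{k=1}^e\Phi_{\zeta_m}(n_k)\leq\Phi_{\zeta_m}(n).
\]
The factors that we set aside multiply to $(4\cdot16\,\alpha^{-2})^{n-n'}=C_1^{\,n-n'}$. This completes the induction.
\end{proof}
\end{lemma}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
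The words in \eqref{eq:sum} have no breaks. Lemma \ref{lem:word}, Lemma \ref{lem:major}(1) and \eqref{eq:Lambda} therefore give $|m_k|\leq r^k$ for all $k\geq1$, with
\[
r=eC_0C_1N\bar\eta\,L\,(1+\zeta_L)\,\Lambda_L^{1/2}=L^{1+a/2+o(1)}.
\]
Suppose that the $m_k$ are the moments of a compactly supported probability measure on the closed right half-plane. Lemma \ref{lem:half} with $h=\bar\eta L$, together with Lemma \ref{lem:low}, yields
\[
L^{1+a-o(1)}\leq m_2\leq3r^{4/3}(\bar\eta L)^{2/3}=L^{2+2a/3+o(1)}.
\]
Since $a>3$, this is false for all $L\geq L_0$, where $L_0$ depends only on $\alpha$, $X$ and $\bar\eta$.

Fix such an $L$ and the rates. The operator norm of $T(\theta_*)$ is bounded by a deterministic number $\varrho$ independent of $M$. The probability measures on the disc $|\lambda|\leq\varrho$ form a weakly compact set. On this set, the moments and the functional
\[
I(\nu)=\int\max(-\re\lambda,0)\,d\nu
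\]
are continuous, and we have shown that $I(\nu)>0$ whenever $\nu$ has the moments $m_k$. By compactness, there are $k_0$ and $\delta_0>0$ such that $I(\nu)\geq\delta_0$ whenever the first $k_0$ moments of $\nu$ are within $\delta_0$ of $m_1,\dots,m_{k_0}$.

By \eqref{eq:mk}, the empirical eigenvalue distribution $\nu_M$ of $T(\theta_*)$ satisfies this condition with probability tending to one. On that event,
\[
\delta_0\leq I(\nu_M)\leq\frac{\delta_0}2+\varrho\,\nu_M\big(\re\lambda<-\delta_0/2\big).
\]
This proves part (1) with $\delta=\min(\delta_0/2,\,\delta_0/(2\varrho))$. Parts (2) and (3) follow from Lemma \ref{lem:escape}.
\end{proof}

\end{document}
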